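# Exact Bayesian Randomization Inference with Discrete Statistics: A Sharp Worst-Case Rate and Failures of the Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian randomization inference uses the randomization distribution of a statistic as a likelihood. Its large-sample theory coarsens the statistic, and standard asymptotics have been expected whenever the uncoarsened likelihood is informative. We show that this expectation fails in general, even with a correctly specified constant effect, independent and identically distributed outcomes, and a continuous prior. Under complete randomization with Gaussian outcomes, we consider statistics that take at most $M$ values and determine the number of treated outcomes below a threshold. For $n^6\le M\le e^{o(n)}$, their worst-case posterior contraction rate is exactly of order $\sqrt{\log M/n}$. A contingency table attains the lower bound: its posterior collapses onto zero effect, and four bins suffice. For the difference in medians, with odd arm sizes and a density that is positive and Lipschitz near its median, the posterior converges to an explicit random density built from Brownian motion. Its 95% equal-tailed intervals have limiting coverage below 91.7% at every interior effect. Finally, a design with blocks of four meets all assumptions of the existing theory, yet its uncoarsened posterior converges at rate $n^{-1/3}$ and has limiting coverage zero.

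*Keywords:* Bernstein–von Mises theorem, coverage, Fisher's exact test, posterior contraction

## 1 Introduction

Randomization gives an experiment a known probability distribution, and it is natural to want that distribution to drive Bayesian inference. Ding and Miratrix (2019) develop this idea for binary outcomes, and Leavitt (2023) for the difference in means with a Gaussian working likelihood. Huch, Feinberg, and Dempsey (2025; henceforth HFD) propose a general version, *Bayesian randomization inference* (BRI). For each candidate effect, BRI imputes the missing potential outcomes. It then takes as its likelihood the probability that a fresh assignment reproduces the observed statistic.

For the difference in means, this probability is flat in the effect. HFD therefore replace exact agreement by agreement within a shrinking window, and give a Bernstein–von Mises theorem for the resulting coarsened posterior. Their likelihood approximation has error $n^{-1/4}$ for a scalar effect. They anticipate that models needing no coarsening, such as one based on the rank sum, will admit a theory with error $O(n^{-1/2})$. They also describe the miscalibration caused by reusing the observed assignment as a finite-sample matter in regular settings.

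We ask how far the theory can be extended to exact, uncoarsened likelihoods that are informative. We work in a favorable setting, with a correct constant-effect model and identically distributed outcomes, and obtain three answers.

First, we determine the best possible general guarantee. Under complete randomization, suppose that a statistic has at most $M$ values and determines the treated count below a threshold. For regular outcome densities, its posterior contracts at rate $\sqrt{\log(nM)/n}$. For Gaussian outcomes, this rate cannot be improved anywhere in the range $n^6\le M\le e^{o(n)}$. Thus, adding information to a statistic can make BRI much worse, and can make it inconsistent. Second, for the difference in medians with odd arm sizes, we derive a random non-Gaussian limit and prove undercoverage. Third, we give a blocked design in which HFD's assumptions hold and the exact posterior is consistent, but every conclusion about Gaussian shape, root-$n$ rate, and coverage fails.

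Substitutes for a likelihood need not be calibrated (Monahan and Boos, 1992). In the usual regular theory, the posterior remains Gaussian but may have the wrong variance (Miller, 2021). The failures below concern its shape, location, and rate. They also have no counterpart in regular approximate Bayesian computation, where shrinking the tolerance yields calibration (Frazier et al., 2018). To our knowledge, the worst-case rate and the limit for medians are new. Our third result identifies a BRI likelihood with a discontinuous criterion and then applies the theory of Kim and Pollard (1990). Quasi-posteriors for such criteria are studied by Jun, Pinkse, and Wan (2015), and Han, Kobayashi, and Sugasawa (2026) find a related collapse around a random center in quantile regression.

Section 2 sets up the problem, and Section 3 computes three exact likelihoods. Section 4 states the theoretical results, and Section 5 discusses their scope. All proofs are in the Appendix.

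## 2 Basic Framework

### 2.1 Problem Setup and Assumptions

Unit $i\in\{1,\dots,n\}$ has potential outcomes $y_{0i},y_{1i}$, assignment $a_i\in\{0,1\}$, and observed outcome $y_i=y_{a_ii}$. The following assumptions hold throughout.

**Assumption 1** (*Correct Model*). The $y_{0i}$ are independent with distribution function $F$ and density $f$, and $y_{1i}=y_{0i}+\theta^*$.

**Assumption 2** (*Known Design*). The assignment vector $\boldsymbol a$ has a known distribution and is independent of the potential outcomes.

**Assumption 3** (*Prior*). The prior density $p$ is continuous and positive on $\mathcal T=[-R,R]$. The effect $\theta^*$, which may depend on $n$, stays in a compact subset of $(-R,R)$.

*Complete randomization* means that $\boldsymbol a$ is uniform among assignments with $n_1$ treated and $n_0$ control units, where $\pi_n:=n_1/n\to\pi\in(0,1)$. We write $\phi,\Phi$ for the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$. The positive constants $c,C$ may change from line to line.

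### 2.2 The Statistic

Under a candidate effect $\theta$, the imputed control outcomes are $u_i(\theta)=y_i-a_i\theta$. For a statistic $S$ with observed value $s=S(\boldsymbol y,\boldsymbol a)$, the *exact BRI likelihood* is

$$L_n(\theta)=\Pr\big\{S(\boldsymbol u(\theta)+\theta\tilde{\boldsymbol a},\tilde{\boldsymbol a})=s\mid \boldsymbol y,\boldsymbol a\big\},\tag{1}$$

where $\tilde{\boldsymbol a}$ is a fresh draw from the design. The posterior $\Pi_n$ has density proportional to $p(\theta)L_n(\theta)$. One-to-one recodings of $S$ leave (1) unchanged, so a statistic with finitely many values can always be made scalar.

**Definition 1.** A statistic has *size at most $M$* if, for every $\boldsymbol u$ and $\theta$, the map $\tilde{\boldsymbol a}\mapsto S(\boldsymbol u+\theta\tilde{\boldsymbol a},\tilde{\boldsymbol a})$ takes at most $M$ values.

**Definition 2.** A statistic is *anchored* if it determines the number of treated outcomes at or below some nonrandom threshold in $[-1,1]$.

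Anchoring ensures that the statistic carries information about the effect. Any refinement of an anchored statistic is anchored.

## 3 Discrete Statistics

We study three statistics.

- **Table.** Under complete randomization, cross-classify the units by arm and by the $K+1$ outcome bins with cut points $c_1<\dots<c_K$.
- **Medians.** Under complete randomization with $n_a=2m_a+1$, take $s=\hat\xi_1-\hat\xi_0$, the difference in arm medians. Put $m=m_0+m_1$.
- **Blocks.** Split the units into $J=n/4$ blocks of four, and independently treat a uniformly chosen pair in each. Average, over blocks, the smaller treated outcome minus the smaller control outcome. This is the mean within-block difference in lower medians.

Let $\operatorname{bin}(t;N,\omega)$ denote the binomial probability mass function.

**Lemma 1.** *Almost surely, the following hold for all but finitely many $\theta$.*

*(a) For the table, partition the line at the points $c_k$ and $c_k-\theta$. Let $N_j$ count the $u_i(\theta)$ in cell $j$, and let $T_j$ count those with $a_i=1$. Then*

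$$L_n(\theta)=\frac{\prod_j\binom{N_j}{T_j}}{\binom n{n_1}}=\frac{\prod_j\operatorname{bin}(T_j;N_j,\pi_n)}{\operatorname{bin}(n_1;n,\pi_n)}.\tag{2}$$

*This identity in fact holds for every $\theta$, and deleting partition points turns it into an upper bound.*

*(b) For medians, put $t=\theta-s$. Let $X_0$ count control outcomes strictly between $\hat\xi_0$ and $\hat\xi_0-t$, and let $X_1$ count treated outcomes strictly between $\hat\xi_1$ and $\hat\xi_1+t$. Then*

$$L_n(\theta)=\binom{m-X_0}{m_1}\binom{X_0+X_1}{X_1}\binom{m-X_1}{m_0}\Big/\binom n{n_1}.\tag{3}$$

*(c) For blocks, let $A_j$ and $B_j$ be the smallest and largest treated-minus-control differences in block $j$. Then*

$$L_n(\theta)=6^{-J}2^{D(\theta)},\qquad D(\theta)=\#\{j:A_j<\theta<B_j\}.\tag{4}$$

Formula (2) is Fisher's exact probability for a table whose columns depend on $\theta$, and it suggests what goes wrong. For small $\theta\ne0$, each cut point opens an extra cell containing on the order of $n|\theta|$ units. Matching the treated count in that cell costs a factor of about $(n|\theta|)^{-1/2}$. These cells close at $\theta=0$, so the likelihood has a spike of shape $|\theta|^{-K/2}$ there, whatever the true effect. Formula (3) has one such cell, which closes at $\theta=s$.

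## 4 Theoretical Results

### 4.1 The Worst-Case Contraction Rate

**Theorem 1** (Upper Bound). *Assume complete randomization, with $f$ positive, continuous, and of bounded variation. There is a constant $C_0=C_0(F,\pi,R)$ such that, for any sequence of anchored statistics of size at most $M_n$,*

$$\Pi_n\Big\{|\theta-\theta^*|>C_0\sqrt{\log(nM_n)/n}\Big\}\overset{p}{\to}0.$$

The dependence on $M_n$ may look like an artifact of the proof, since refining a statistic never increases Bayes risk under a genuine likelihood. The next result shows that it is real.

**Theorem 2** (Collapse onto Zero). *Assume complete randomization and $F=\Phi$. Use the table with cut points $c_k=\Phi^{-1}\{k/(K+1)\}$, where $K=K_n\ge3$ and $K=o(n)$. There is an absolute constant $c_0>0$ such that, if $|\theta^*|\le c_0\sqrt{K\log(n/K)/n}$, then*

$$\Pi_n\big(|\theta|\le n^{-2/3}\big)\overset{p}{\to}1.$$

Take $K=3$, so that the statistic is a $2\times4$ table split at the control quartiles. Equal-tailed credible intervals then have limiting coverage zero at every local alternative $\theta^*=h/\sqrt n$ with $h\neq0$. The posterior becomes certain that the effect is negligible although the prior has no mass at zero.

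**Corollary 1** (Sharpness). *Assume complete randomization and $F=\Phi$.*

*(a) Let $M_n\ge n^6$ and $\log M_n=o(n)$. There are anchored statistics of size at most $M_n$, and effects $\theta^*_n\to0$, such that $\Pi_n\{|\theta-\theta_n^*|\ge c\sqrt{\log M_n/n}\}\overset{p}{\to}1$.*

*(b) For every $\gamma>0$, there are a fixed $\theta^*\ne0$ and anchored statistics of size at most $e^{\gamma n}$ such that, for all large $n$, $\Pi_n(|\theta|\le n^{-2/3})\ge0.99$ with probability at least $0.99$.*

The worst-case rate in (a) therefore matches Theorem 1 up to constants. Subexponential size guarantees consistency, and no exponential bound on size does.

### 4.2 The Difference in Medians

Theorem 2 concerns small effects and a multivariate statistic. The next result concerns a familiar scalar statistic at any fixed effect. Let $W$ be a two-sided standard Brownian motion, and define the random probability density

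$$q_W(h)\ \propto\ |h|^{-1/2}\exp\Big\{-\frac{h^2}2-\frac{W(h)^2}{2|h|}\Big\}.\tag{5}$$

**Theorem 3** (Non-Gaussian Limit). *Use the medians statistic, with $\theta^*$ fixed. Suppose $f$ is positive and Lipschitz in a neighborhood of the median $\xi$ of $F$. Put $\sigma_n^2=n/\{4f(\xi)^2n_0n_1\}$, and let $q_n$ be the posterior density of $h=(\theta-s)/\sigma_n$. Then, in $\mathbb R\times L^1(\mathbb R)$,*

$$\big((s-\theta^*)/\sigma_n,\ q_n\big)\overset{d}{\to}(Z,\ q_W),$$

*where $Z$ is standard Gaussian and independent of $W$. The posterior mean $\hat\theta_n$ satisfies $(\hat\theta_n-s)/\sigma_n\overset{d}{\to}\int hq_W(h)\,dh$, and this limit is nondegenerate.*

The likelihood is informative here, and the posterior has the usual $n^{-1/2}$ scale. However, $q_W$ is almost surely unbounded, because the zeros of $W$ accumulate at the origin. The posterior therefore approaches no sequence of Gaussian distributions in total variation.

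The Brownian term comes from the local count fluctuations behind the Bahadur–Kiefer remainder (Kiefer, 1967). They are negligible for the sampling distribution of $s$, but enter (3) at leading order. With equal arms, $s$ is the Hodges–Lehmann estimator of HFD's Corollary 2, so that equivalence also fails without coarsening.

**Corollary 2** (Undercoverage). *Under the conditions of Theorem 3, the coverage of the equal-tailed $1-\alpha$ credible interval converges to a limit that depends only on $\alpha$. This limit is at most*

$$1-\sqrt2\,\bar\Phi(x_\alpha),$$

*where $x_\alpha^2$ is the upper $\alpha$ quantile of $\chi^2_{1/2}$. For $\alpha=0.05$ it is below $0.917$. The limiting noncoverage divided by $\alpha$ tends to infinity as $\alpha\to0$.*

### 4.3 Failure under the Existing Assumptions

We do not claim that the preceding statistics satisfy the regularity conditions of HFD. The blocked example does satisfy them.

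**Theorem 4** (Cube-Root Rate). *Use the blocks statistic, with $\theta^*$ fixed, $f$ bounded and continuous, and $\mathbb E|y_{0i}|^3<\infty$. Then Assumptions 1–9 of HFD hold, with a scalar statistic and a scalar parameter, and $s$ is a $\sqrt n$-consistent Hodges–Lehmann estimator. Nevertheless, the exact posterior mean satisfies*

$$J^{1/3}(\hat\theta_n-\theta^*)\overset{d}{\to}\hat h:=\arg\max_h\{vW(h)-wh^2\},$$

*where $v^2=8\int f^2F(1-F)$ and $w=2\int f^3$. Every equal-tailed credible interval of fixed level has limiting coverage zero.*

Hence no Bernstein–von Mises theorem for the exact posterior follows from those assumptions, even if one also requires that posterior to be consistent.

## 5 Discussion

An informative exact likelihood is not a sufficient reason to dispense with coarsening. In (1), the set of assignments that match the data changes with $\theta$ and always includes the observed assignment. The likelihood rewards effects at which matching is combinatorially easy, and this can outweigh the evidence about the effect. Theorems 1 and 2 determine the worst-case cost for anchored statistics.

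Our results do not contradict HFD's theorem for the coarsened posterior, and they do not affect the validity of randomization tests. They rule out a general extension to exact likelihoods, but they do not settle the particular case of the rank sum under complete randomization. Any positive result there must use the structure of that statistic. We have not optimized $c_0$ or the coverage bound, and we have not treated stochastic effect models.

## References

Ding, P. and Miratrix, L. W. (2019). Model-free causal inference of binary experimental data. *Scandinavian Journal of Statistics*, 46:200–214.

Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105:593–607.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531.

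Han, D., Kobayashi, G., and Sugasawa, S. (2026). Robust Bayesian quantile regression: Targeted and calibrated posterior inference. arXiv:2608.25186.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Huch, E., Feinberg, F., and Dempsey, W. (2025). Robust Bayesian inference of causal effects via randomization distributions. arXiv:2511.00676.

Jun, S. J., Pinkse, J., and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: Improved convergence rates and rate-adaptive inference. *Journal of Econometrics*, 187:201–216.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics*, 38:1323–1342.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18:191–219.

Leavitt, T. (2023). Randomization-based, Bayesian inference of causal effects. *Journal of Causal Inference*, 11:20220025.

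Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics*, 22:165–179.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, 22(168):1–53.

Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. *Biometrika*, 79:271–278.

## Appendix: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

(a) Under $\tilde{\boldsymbol a}$, the treated row is equivalent to the numbers of treated units with $u_i\le c_k-\theta$. The control row is equivalent to the numbers of controls with $u_i\le c_k$, and hence to the numbers of treated units with $u_i\le c_k$. The assignment $\boldsymbol a$ reproduces the table. So $\tilde{\boldsymbol a}$ reproduces it exactly when it treats $T_j$ units in every cell $j$, which gives (2). Merging cells enlarges this event.

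(b) If units $i$ and $l$ are the treated and control medians under $\tilde{\boldsymbol a}$, the statistic equals $y_i-y_l+\theta(1-a_i+a_l)$. When the coefficient of $\theta$ is nonzero, this equals $s$ for only one $\theta$. Otherwise $a_i=1$ and $a_l=0$, and almost surely $y_i-y_l=s$ only for the observed median units. We therefore count the assignments that keep both median units in their roles, excluding the finitely many $\theta$ that produce ties.

For $t>0$, these two units have imputed values $\hat\xi_0-t<\hat\xi_0$. There are $m-X_0$ units below both, of which $m_1$ must be treated. There are $m-X_1$ units above both, of which $m_0$ must be controls. Of the $X_0+X_1$ units in between, $X_1$ must then be treated. This gives (3), and the case $t<0$ follows by reflection.

(c) If $i_j,l_j$ are the arm minima in block $j$ under $\tilde{\boldsymbol a}$, then $J$ times the statistic is

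$$\sum_j(y_{i_j}-y_{l_j})+\theta\sum_j(1-a_{i_j}+a_{l_j}).$$

The terms of the second sum are nonnegative. As in (b), matching requires all observed minima to keep their roles, apart from finitely many $\theta$. In each block, the observed assignment qualifies. The only other candidate among the six swaps the two remaining units. It qualifies exactly when each swapped unit lies above the minimum of its new arm, which is the condition $A_j<\theta<B_j$. ∎

### A.2 Proof of Theorem 1

We bound the numerator and denominator of the posterior separately, following the usual scheme (Ghosal, Ghosh, and van der Vaart, 2000).

Let $x$ be the anchoring threshold, and let $\hat F_1,\hat F_0$ be the empirical distribution functions of the arms. Matching the statistic requires $\tilde{\boldsymbol a}$ to treat exactly $n_1\hat F_1(x)$ of the units with $u_i\le x-\theta$. This count differs from its hypergeometric mean by

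$$d=\frac{n_0n_1}{n}\{\hat F_1(x)-\hat F_0(x-\theta)\}.$$

Hoeffding's (1963) inequality for sampling without replacement gives $L_n(\theta)\le\exp(-2d^2/n_1)$. Uniformly in $\theta$, the term in braces is $F(x-\theta^*)-F(x-\theta)+O_p(n^{-1/2})$. Since $f$ is bounded below on compact sets, there is $\beta=\beta(F,\pi,R)>0$ such that, with probability tending to one,

$$L_n(\theta)\le e^{-\beta n(\theta-\theta^*)^2}\quad\text{for all }\theta\in\mathcal T\text{ with }|\theta-\theta^*|\ge\sqrt{\log n/n}.\tag{6}$$

Next, let $P_\theta$ be the law of $(\boldsymbol y,\boldsymbol a)$ when the true effect is $\theta$. Under $P_\theta$ we have $\boldsymbol u(\theta)=\boldsymbol y_0$. Given $\boldsymbol y_0$, the quantity $L_n(\theta)$ is thus the mass function of a variable with at most $M_n$ values, evaluated at that variable. Consequently,

$$P_\theta\{L_n(\theta)\le1/(nM_n)\}\le1/n.$$

Bounded variation of $f$ gives $\|P_\theta-P_{\theta^*}\|_{\rm TV}\le Cn|\theta-\theta^*|$. For $|\theta-\theta^*|\le n^{-2}$, the same event therefore has $P_{\theta^*}$-probability at most $C/n$. By Fubini's theorem and Markov's inequality, with probability tending to one, $L_n>1/(nM_n)$ on at least half of this interval. Hence $\int pL_n\ge c/(n^3M_n)$.

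Choose $C_0\ge1$ with $\beta C_0^2\ge4$. By (6), the posterior probability in the theorem is at most $Cn^3M_n(nM_n)^{-4}\to0$. ∎

### A.3 Proof of Theorem 2

Put $\rho=n/(K+1)\to\infty$, and let $\Lambda(\theta)=\operatorname{bin}(n_1;n,\pi_n)L_n(\theta)$ be the numerator on the right of (2). Note that $\theta^*\to0$. The constants below do not depend on $n$ or $K$.

*Step 1: mass near zero.* Let $\tau=1/(nK\log\rho)$. With probability at least $1-1/\log\rho$, no outcome lies within $\tau$ of a cut point. In that case, reassignment under any $|\theta|\le\tau$ moves no outcome to another bin, so $\Lambda(\theta)=\Lambda(0)$.

Stirling's formula gives

$$\operatorname{bin}(T;N,\pi_n)\ge c(N+1)^{-1/2}\exp\{-N\operatorname{kl}(T/N,\pi_n)\},$$

where $\operatorname{kl}$ is the Bernoulli Kullback–Leibler divergence and the exponent is zero if $N=0$. By the arithmetic–geometric mean inequality,

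$$\Lambda(0)\ge C^{-K}\rho^{-(K+1)/2}e^{-G},\qquad G=\sum_jN_j\operatorname{kl}(T_j/N_j,\pi_n).\tag{7}$$

Let $\hat{\boldsymbol w}_a$ be the bin proportions in arm $a$, let $\hat{\boldsymbol w}$ be the pooled proportions, and let $\boldsymbol w$ be uniform on the bins. Then

$$G=\sum_an_a\mathrm{KL}(\hat{\boldsymbol w}_a\|\hat{\boldsymbol w})\le\sum_an_a\mathrm{KL}(\hat{\boldsymbol w}_a\|\boldsymbol w)\le(K+1)\sum_an_a\|\hat{\boldsymbol w}_a-\boldsymbol w\|_2^2.$$

We have $\mathbb E\hat{\boldsymbol w}_0=\boldsymbol w$ and $n_a\mathbb E\|\hat{\boldsymbol w}_a-\mathbb E\hat{\boldsymbol w}_a\|_2^2\le1$. Because binning reduces $\chi^2$ divergence, $(K+1)\|\mathbb E\hat{\boldsymbol w}_1-\boldsymbol w\|_2^2\le e^{\theta^{*2}}-1\le2\theta^{*2}$ for large $n$. Thus

$$G\le4n\theta^{*2}+O_p(K).\tag{8}$$

*Step 2: shifted cut points split many bins.* We claim that there are absolute constants $\theta_0,\kappa,c>0$ and integers $K'=K'(K)$ with $2+\kappa K\le K'\le K$ and the following property. For every $0<|\theta|\le\theta_0$, some $K'$ of the points $c_k-\theta$ lie in distinct bins. Moreover, each splits its bin into two parts of Gaussian probability at least $c\min(|\theta|,1/K)$.

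Rescale the line by $z\mapsto(K+1)\Phi(z)$. The cut points become integers, and the shifted points become $\psi(k)$, where

$$\psi(x)=(K+1)\Phi\big[\Phi^{-1}\{x/(K+1)\}-\theta\big].$$

With $z=\Phi^{-1}\{x/(K+1)\}$, we have $\psi'(x)=\exp(\theta z-\theta^2/2)$. For $z\in[1,2]$ and $|\theta|\le1/30$, it follows that $\psi'-1$ has constant sign and $|\theta|/2\le|\psi'-1|\le3|\theta|$.

Fix a large absolute $K_0$, and suppose $K\ge K_0$. The number $\ell$ of indices with $c_k\in[1,2]$ is then at least $K/8$. Along these indices, $\psi(k)-k$ is monotone, with steps between $|\theta|/2$ and $3|\theta|$ in absolute value. Let $\eta=\min(1,\ell|\theta|)/100$. The sequence comes within $\eta$ of at most $3|\theta|\ell+2$ integers, and at most $4\eta/|\theta|+1$ of its terms are that close to any one integer. The number of terms within $\eta$ of an integer is therefore at most

$$12\eta\ell+3|\theta|\ell+8\eta/|\theta|+2\le0.3\ell+2\le\ell/2.$$

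Since $\psi'\ge1/2$, each bin contains at most three of the remaining points. We may take $K'=\lceil\ell/6\rceil\ge K/48\ge2+K/100$.

For the finitely many $K$ with $3\le K<K_0$, reduce $\theta_0$ so that every shifted point stays in a bin adjacent to its original position, away from that bin's other end. Then $K'=K\ge2+K/K_0$ works. This proves the claim.

*Step 3: mass away from zero.* For $0<|\theta|\le\theta_0$, keep the original cut points and the $K'$ shifted points of Step 2. Let $w_j$ be the Gaussian probabilities of the resulting $r=K+1+K'$ cells, and let $N_{0j}$ count the controls in cell $j$. By Lemma 1(a) and the bound $\operatorname{bin}(T;N,\pi_n)\le C(N+1)^{-1/2}$,

$$\Lambda(\theta)\le C^K\prod_j(N_{0j}+1)^{-1/2}.$$

Controls have $u_i=y_{0i}$, so $(N_{0j})$ is multinomial with $n_0$ trials and probabilities $w_j$. Multiplying its mass at $(k_j)$ by $(n_0+1)\cdots(n_0+r)\prod_j\{w_j/(k_j+1)\}$ gives the mass at $(k_j+1)$ for $n_0+r$ trials. Summing over $(k_j)$ yields

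$$\mathbb E\prod_j(N_{0j}+1)^{-1}\le\prod_j(n_0w_j)^{-1}.$$

Each of the $K+1$ bins contains a cell with $w_j\ge1/\{2(K+1)\}$, and Step 2 controls the other $K'$ cells. Jensen's inequality now gives

$$\mathbb E\Lambda(\theta)\le C^K\rho^{-(K+1)/2}\{n\min(|\theta|,1/K)\}^{-K'/2}.$$

Put $\delta=\rho^{1/3}/n\le n^{-2/3}$. Since $K'\ge3$,

$$\int_{\delta<|\theta|\le\theta_0}\{n\min(|\theta|,1/K)\}^{-K'/2}d\theta\le\frac4n(n\delta)^{1-K'/2}+2\theta_0\rho^{-K'/2}\le\frac{CK}{n}\rho^{-\kappa K/6}.$$

*Step 4: comparison.* By Step 1, the normalizing integral $\int p\Lambda$ is at least $c\tau\Lambda(0)$ with probability tending to one. Combining (7), (8), Step 3, and Markov's inequality,

$$\Pi_n(\delta<|\theta|\le\theta_0)\le O_p(1)\,(\log\rho)\exp\Big\{4n\theta^{*2}+O_p(K)-\frac{\kappa}{6}K\log\rho\Big\}.$$

Take $c_0^2=\kappa/96$. Then $4n\theta^{*2}\le\kappa K(\log\rho)/12$ for large $n$, and the bound tends to zero in probability.

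Finally, the table is anchored, because some $c_k$ lies in $[-1,1]$. By (6), $\Lambda\le e^{-cn}$ on $\{|\theta|>\theta_0\}$ with probability tending to one. Meanwhile $\tau\Lambda(0)\ge e^{-o_p(n)}$, since $K\log\rho=o(n)$. That region also has vanishing posterior mass. ∎

### A.4 Proof of Corollary 1

The table has size at most $M(K)=\binom{n_1+K}{K}\binom{n_0+K}{K}$. For $K\le n/3$, $\log M(K)$ is within constant factors of $K\log(n/K)$. Also $M(3)\le n^6$ for large $n$.

For (a), take the largest $K$ with $M(K)\le M_n$. Then $3\le K=o(n)$, and $\log M_n<\log M(K+1)\le CK\log(n/K)$. Apply Theorem 2 with $\theta_n^*=c_0\sqrt{K\log(n/K)/n}$, which is of larger order than $n^{-2/3}$.

For (b), there is a $\rho_0$ such that the stated probability bound holds whenever $K\ge3$, $n/K\ge\rho_0$, and $|\theta^*|\le c_0\sqrt{K\log(n/K)/n}$. Otherwise a sequence of exceptions would contradict Theorem 2, whose proof applies along subsequences. Take $K=\lfloor n/\rho_1\rfloor$ and $\theta^*=c_0\sqrt{\log\rho_1/(2\rho_1)}$. Here $\rho_1\ge\rho_0$ is chosen so large that $M(K)\le e^{\gamma n}$ and $\theta^*<R$. ∎

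### A.5 Proof of Theorem 3

The sample medians are asymptotically Gaussian, so $(s-\theta^*)/\sigma_n\overset{d}{\to}Z$. We condition on any sequence of values $\hat\xi_a=\xi+a\theta^*+O(n^{-1/2})$ and show that the conditional law of $q_n$ converges to that of $q_W$. This gives the joint limit and the independence. Given the medians, the four half-samples are independent, and each is an independent sample from a truncated distribution.

*Step 1: factorization.* Put $\omega=m_1/m$ and $\nu_n=nf(\xi)\sigma_n$, so that $\nu_n^2\sim n/\{4\pi(1-\pi)\}$. Evaluate $X_0,X_1$ at $t=\sigma_nh$. Dividing (3) by a constant shows that $L_n(s+\sigma_nh)$ is proportional to

$$\ell_n(h)=\{\nu_n\omega(1-\omega)\}^{1/2}\operatorname{bin}(X_1;X_0+X_1,\omega)\,Q_n,\qquad Q_n=\prod_{a=0}^1\prod_{j=0}^{X_a-1}\frac{1-j/m_a}{1-j/m}.$$

*Step 2: local limit.* Uniformly for bounded $h$, the Lipschitz condition gives $\mathbb EX_a(h)=(2m_a/n)\nu_n|h|+O(1)$. Each count uses a region of probability $O(n^{-1/2})$. On bounded $h$-intervals, the four counting processes are therefore within total variation $o(1)$ of independent Poisson processes with the same means.

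Since $(1-\omega)m_1=\omega m_0$, the law of large numbers and Donsker's theorem give, locally uniformly,

$$\frac{X_0(h)}{\nu_n}\overset{p}{\to}(1-\pi)|h|,\qquad\frac{X_1(h)}{\nu_n}\overset{p}{\to}\pi|h|,\qquad\frac{(1-\omega)X_1(h)-\omega X_0(h)}{\{\nu_n\omega(1-\omega)\}^{1/2}}\overset{d}{\to}W(h).$$

Expanding the logarithm of the product,

$$\log Q_n=-\frac{m_1X_0^2}{2mm_0}-\frac{m_0X_1^2}{2mm_1}+o_p(1)=-\frac{h^2}{2}+o_p(1).$$

The local limit theorem for the binomial distribution now shows that, uniformly on compact subsets of $\mathbb R\setminus\{0\}$,

$$\ell_n(h)\overset{d}{\to}|h|^{-1/2}\phi\big\{W(h)/|h|^{1/2}\big\}e^{-h^2/2}.\tag{9}$$

*Step 3: an integrable envelope.* Every factor of $Q_n$ is at most one, and $(1-j/m_0)/(1-j/m)\le\exp\{-jm_1/(mm_0)\}$. Hence

$$\ell_n(h)\le C\{\nu_n/(1+X_0)\}^{1/2}e^{-cX_0^2/n}.$$

For all $h$ with $s+\sigma_nh\in\mathcal T$, we have $\nu_n\ge c|h|$ and $\mathbb EX_0(h)\ge c\nu_n|h|$. The second bound uses positivity of $f$ near $\xi$, monotonicity of the count, and boundedness of $\mathcal T$. Chernoff's inequality gives $\Pr(X_0<\mathbb EX_0/2)\le e^{-\mathbb EX_0/8}$. Splitting on this event,

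$$\mathbb E\ell_n(h)\le C|h|^{-1/2}e^{-ch^2}+C\nu_n^{1/2}e^{-c\nu_n|h|}\le C|h|^{-1/2}e^{-c'h^2}.$$

The ratio $p(s+\sigma_nh)/p(\theta^*)$, set to zero outside $\mathcal T$, is bounded and tends to one locally uniformly. After multiplication by this ratio, the envelope upgrades (9) to convergence in law in $L^1\{(1+|h|)\,dh\}$. The limit has a positive integral. Normalizing proves the convergence of $q_n$ and of its mean.

The numerator of $\int hq_W$ is the difference of two independent copies of

$$\int_0^\infty h^{1/2}\exp\{-h^2/2-W(h)^2/(2h)\}\,dh.$$

This variable is positive. It is also arbitrarily small with positive probability, because $W$ can stay arbitrarily large on any compact subset of $(0,\infty)$. It is therefore nonconstant, and $\int hq_W$ is symmetric and not almost surely zero. ∎

### A.6 Proof of Corollary 2

Let $\gamma_+$ be the upper $\alpha/2$ quantile of $q_W$. Since $q_W$ is positive, its quantiles are continuous under $L^1$ perturbations. By Theorem 3 and symmetry, the noncoverage converges to $2\mathbb E\bar\Phi(\gamma_+)$.

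Let $H$ have density $q_0(h)\propto|h|^{-1/2}e^{-h^2/2}$, so that $H^2\sim\chi^2_{1/2}$, and put $\bar Q(x)=\Pr(H>x)$. Write

$$q_W=gq_0/\Delta,\qquad g(h)=e^{-W(h)^2/(2|h|)}\le1,\qquad\Delta=\int gq_0.$$

Then $0<\Delta\le1$ and $\mathbb E\Delta=\mathbb Ee^{-Z^2/2}=2^{-1/2}$. Moreover,

$$\alpha\Delta/2=\int_{\gamma_+}^\infty gq_0\le\bar Q(\gamma_+).$$

Define $\Psi=\bar\Phi\circ\bar Q^{-1}$ on $(0,1/2]$, with $\Psi(0)=0$. Its derivative at $\bar Q(x)$ is $\phi(x)/q_0(x)$, a constant multiple of $x^{1/2}$. Thus $\Psi$ is increasing and concave, and $\Psi'(0+)=\infty$. It follows that

$$\bar\Phi(\gamma_+)\ge\Psi(\alpha\Delta/2)\ge\Delta\,\Psi(\alpha/2)=\Delta\,\bar\Phi(x_\alpha).$$

Taking expectations proves the bound, and $\Psi'(0+)=\infty$ gives the claim as $\alpha\to0$. Finally, $\Pr(\chi^2_{1/2}>1.56^2)\approx0.0495$, so $x_{0.05}<1.56$, and $\sqrt2\,\bar\Phi(1.56)>0.083$. ∎

### A.7 Proof of Theorem 4

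*Step 1: the assumptions of HFD.* Their Assumptions 1–3, 5, and 8 concern the design, parameter space, and prior, and follow from our setup. The others require a regular limit for the randomization mean, a uniform positive continuous limit for $n$ times the randomization variance, and a uniform $O(n^{-1/2})$ Berry–Esseen bound.

Under $\tilde{\boldsymbol a}$, the statistic is $\theta+J^{-1}\sum_je_j(\theta)$, where $e_j(\theta)$ is the difference between the arm minima of the $u_i(\theta)$ in block $j$. Given the data, the $e_j$ are independent. They have mean zero, because exchanging the arms reverses their sign. The randomization mean is therefore exactly $\theta$, and the Hodges–Lehmann estimator is $s$. By the central limit theorem, $s-\theta^*=O_p(n^{-1/2})$.

Each $e_j$ is continuous in $\theta$ and bounded by a constant times $R$ plus the largest $|y_i|$ in its block. By the uniform law of large numbers, $n$ times the randomization variance converges uniformly on $\mathcal T$ to a continuous positive function. The average third absolute moments are uniformly $O_p(1)$. The Berry–Esseen theorem for independent summands gives the remaining bound.

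*Step 2: the criterion.* Let $\lambda(t)=\Pr(A_j<\theta^*+t<B_j)$ and $F_t(x)=F(x+t)$. The complementary event says that a sample of two from $F$ and a sample of two from $F_t$ are completely separated. As in Lehmann (1951),

$$1-\lambda(t)=\int\{2F(1-F_t)^2+2(1-F)F_t^2\}\,dF=\frac13+2\int(F_t-F)^2\,dF.$$

Hence $\lambda$ is continuous, has its unique maximum at zero, and satisfies $\lambda(t)=\lambda(0)-wt^2+o(t^2)$.

Both $A_j$ and $B_j$ have bounded continuous densities, equal to $4\int f^2F(1-F)=v^2/2$ at $\theta^*$. They both lie within $|t|$ of $\theta^*$ with probability $O(t^2)$, since this forces the range of each arm to be at most $2|t|$. Define

$$g_t=1\{A_j<\theta^*+t<B_j\}-1\{A_j<\theta^*<B_j\}.$$

These bounded functions form a Vapnik–Chervonenkis class. They satisfy $\mathbb E\sup_{|t|\le r}g_t^2\le Cr$ and $\mathbb E|g_t-g_{t'}|\le C|t-t'|$. In addition, $r^{-1}\mathbb Eg_{rh}g_{rh'}\to v^2\mathbb EW(h)W(h')$ as $r\downarrow0$.

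Under these conditions, Theorem 4.7 and Lemma 4.1 of Kim and Pollard (1990) give two conclusions for

$$Z_J(h)=J^{-1/3}\{D(\theta^*+J^{-1/3}h)-D(\theta^*)\}.$$

First, $Z_J(h)\overset{d}{\to}vW(h)-wh^2$ locally uniformly. Second, for each $\varepsilon>0$, $|Z_J(h)-\mathbb EZ_J(h)|\le\varepsilon h^2+O_p(1)$ uniformly over the parameter space. Since $\lambda(t)-\lambda(0)\le-ct^2$ on that compact space, we obtain $Z_J(h)\le O_p(1)-ch^2$.

*Step 3: the posterior.* By (4), the posterior density of $h=J^{1/3}(\theta-\theta^*)$ is proportional to

$$p(\theta^*+J^{-1/3}h)\,2^{J^{1/3}Z_J(h)}.$$

Along subsequences, use an almost-sure representation under which $Z_J$ converges locally uniformly and the $O_p(1)$ term stays bounded. The limit has a unique maximizer $\hat h$, which has a scaled Chernoff distribution and hence no atoms.

Fix a neighborhood of $\hat h$. For large $J$, the supremum of $Z_J$ outside it is below the infimum of $Z_J$ on a smaller neighborhood, by a positive margin. The posterior mass outside the first neighborhood is therefore exponentially small in $J^{1/3}$. Since $|h|\le2RJ^{1/3}$, the posterior mean and every fixed posterior quantile of $h$ converge to $\hat h$. As $\hat h\ne0$ almost surely, equal-tailed intervals contain $h=0$ with probability tending to zero. ∎
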